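\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ball}{\mathsf B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Random Energy Model at the Bottom of the Landscape\\ of Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the number $N$ of hidden units grows, the risk of a two-layer network approaches a convex functional of the distribution of the weights. What happens to the local minima along the way? Mei, Montanari and Nguyen pointed out that many of them may merge into one minimizer of the limit, and suggested that glass theory could describe them.

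We confirm this for ReLU networks with Gaussian inputs in any fixed dimension $d\ge2$, and we determine the bottom of the landscape. The target is an infinitely wide teacher with a positive even density, subject to an arbitrarily small random perturbation that does not depend on $N$. Up to polynomial factors, the population risk has $2^N\eta^{d/2}$ inequivalent strict local minima within $\eta$ of the optimum, for $\eta$ ranging from $4^{-N/d}$ to an inverse polynomial. Almost all of them converge to the same mean field minimizer. The lowest ones have Poisson statistics and vanishing overlaps, as in a random energy model. No algorithm that uses fewer than about $4^{N/d}$ noisy samples, SGD included, ends in the valley of the global minimum.
\end{abstract}

\section{Introduction}

Wide two-layer networks admit a mean field description \cite{MMN,CB,RV,SiSp}. The risk depends on the weights only through their empirical distribution, and it is a convex function of that distribution. This limit says little about local minima at finite width, because it identifies configurations that differ on the scale of single neurons. Mei, Montanari and Nguyen \cite{MMN} asked whether stochastic gradient descent (SGD) reaches a global optimum or only a local one, and whether local minima are absent or merely avoided. They closed by observing that several finite-width minima can correspond to one mean field minimizer, and by proposing glass theory as a tool to study them. This paper carries out that proposal for ReLU networks.

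We take inputs $x\sim\mathsf N(0,I_d)$ and the activation $\sigma(t)=\max(t,0)$. As in the first examples of \cite{MMN}, the network has no offsets or output weights:
\begin{equation}
\hat y(x;w)=\frac1N\sum_{i=1}^N\sigma(\ip{w_i}{x}),\qquad w=(w_1,\dots,w_N)\in(\R^d)^N .
\end{equation}
Let $\tau$ be the uniform probability measure on the unit sphere. The target is a teacher with a continuous density $m>0$, and we study the population risk:
\begin{equation}\label{eq:target}
f_*(x)=\int\sigma(\ip ux)\,m(u)\,\tau(du),\qquad R_N(w)=\E\big\{[f_*(x)-\hat y(x;w)]^2\big\}.
\end{equation}
By homogeneity, the network depends on $w$ only through the measure $\mu_w=N^{-1}\sum_i|w_i|\,\delta_{w_i/|w_i|}$. The risk is convex in this measure, and $m\tau$ is a minimizer. Mean field training with teachers of this kind is studied in \cite{CCCF}. We fix the data distribution and let $N\to\infty$.

Spurious minima of ReLU population risks are known for orthogonal teachers \cite{SaSh,AF,HLS}, and some persist at every width \cite{ZGBL}. Specially constructed data can produce very many minima \cite{AHW,IJKR}, and convergence to good non-optimal critical points has been proved in a simplified model \cite{IJR}. The spin glass picture of \cite{Chor} rests on replacing the network by a Gaussian model. Kac--Rice methods count critical points or local minima of empirical risks, for models with a bounded number of units \cite{MBB,AMS}. To our knowledge, neither the exponential growth rate in $N$ of the number of near-optimal minima, nor the law of their risks, was known for a network with a fixed data distribution. We obtain both.

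\subsection{An informal overview}

Suppose that $m$ is even. Since $\sigma(t)=(|t|+t)/2$, and even functions are orthogonal to odd ones,
\begin{equation}\label{eq:split}
R_N(w)=\cE(w)+\frac1{4N^2}\Big|\sum_{i=1}^Nw_i\Big|^2,\qquad
\cE(w)=\E\Big\{\Big[f_*(x)-\frac1{2N}\sum_{i=1}^N|\ip{w_i}x|\Big]^2\Big\}.
\end{equation}
This decomposition is well known \cite{PTS,ZGJ,ZGBL}. The even risk $\cE$ does not change when a neuron is flipped, $w_i\mapsto-w_i$. Let $w^*$ be a global minimizer of $\cE$, which we call a \emph{ground state}, and let $\cE_*=\cE(w^*)$. Each choice of orientations $s\in\{\pm1\}^N$ gives a network whose risk exceeds $\cE_*$ by a multiple of $|S_s|^2$, where
\begin{equation}
S_s=\sum_{i=1}^Ns_iw_i^* .
\end{equation}
Minimizing $|S_s|$ is the number partitioning problem. For independent random data its optimum is known \cite{KKLO,Cos}, and in one dimension its low costs are known to behave like independent variables \cite{Mer,BCP,BCMN}. In this sense it is a version of Derrida's random energy model \cite{Der}.

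Here, however, the data $w_i^*$ solve a non-convex problem similar to Thomson's problem of charges on a sphere, and very little is known about them. There are three obstacles.

First, the ground state might be soft. If neurons could circulate at no cost, different orientations would be connected and would not give different local minima. We show that the ground state is rigid. The argument is a continuous form of the isolation lemma \cite{MVV}.

Second, the vectors $w_i^*$ might lie close to a lattice, so that a parity obstruction keeps every $S_s$ away from zero. We bound the joint density of local sums of the $w_i^*$, in the spirit of Minami's estimate for random operators \cite{Min}. These sums are the gradient of a convex function of the teacher, and a local trial move bounds the Hessian of that function from below.

Third, the $w_i^*$ are strongly dependent. We show that, below a polynomially small scale, they are close in total variation to independent Gaussians. The moment method of \cite{BCP,BCMN} then applies.

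None of these steps requires us to find the ground state.

\section{Examples}

\subsection{Isotropic and anisotropic norms}

The feature that solves the isotropic example of \cite{MMN} is $|x|$. More generally, for $\Sigma\succ0$, the function $|\Sigma^{1/2}x|$ has the form \eqref{eq:target} with density $m_0(u)\propto\ip u{\Sigma^{-1}u}^{-(d+1)/2}$. Perturb this density as in condition {\sf A2} below, with any amplitude $\varepsilon>0$. Theorem \ref{thm:count} then gives the complexity of the landscape.

\begin{corollary}
For every $\beta>0$, in probability,
\[
\frac1N\log\#\big\{\text{local minima with }R_N\le\min R_N+e^{-\beta N}\big\}\longrightarrow\Big(\log2-\frac{\beta d}2\Big)_+ ,
\]
where minima are counted up to permutations of the neurons.
\end{corollary}

\subsection{Training the output weights}

Consider the network $N^{-1}\sum_ia_i\sigma(\ip{w_i}x)$ with both layers trained. On the open set where all $a_i>0$, its risk is $R_N(a_1w_1,\dots,a_Nw_N)$. Every local minimum found below is therefore a local minimum of this model as well. It has at least $2^N/\mathrm{poly}(N)$ non-global local minima that are distinct up to permutations and rescalings.

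\subsection{Adding a skip connection}

With a trainable linear term $\ip bx$, the risk becomes $\cE(w)+|b+(2N)^{-1}\sum_iw_i|^2$, whose minimum is $\cE_*$. By Lemma \ref{lem:rigid} and the proof of Lemma \ref{lem:signs}, every local minimum within $N^{-C}$ of this value is global, and they all compute the same function. Thus $d$ extra parameters remove the glass described here. For planar teachers of finite width, the benefit of skip connections was established in \cite{ZGBL}.

\section{General results}

Let $(Y_j)_{j\ge1}$ be an orthonormal basis of even spherical harmonics in $L^2(\tau)$, with non-decreasing degrees $\ell_j$. We make the following assumptions.
\begin{itemize}
\item[{\sf A1.}] The dimension $d\ge2$ is fixed, $x\sim\mathsf N(0,I_d)$, and $f_*$ is given by \eqref{eq:target}.
\item[{\sf A2.}] We have $m=m_0+G$, where $m_0$ is any positive, even, continuous function and
\[
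G=\varepsilon\sum_{j\ge1}(1+\ell_j)^{-\alpha-(d-1)/2}g_jY_j,\qquad g_j\sim_{iid}\mathsf N(0,1).
\]
Here $\varepsilon>0$ and $0<\alpha<(d-1)/2$ are fixed.
\end{itemize}
Almost surely, $G$ is H\"older of every order below $\alpha$ \cite{LS}. The event $\{\min m>0\}$ has positive probability, which tends to one as $\varepsilon\to0$. The statements below are conditional on this event. \emph{With high probability} means with probability tending to one as $N\to\infty$. The constant $C$ depends only on $d$ and $\alpha$.

We identify two networks if they differ by a permutation of the neurons or by the global flip $w\mapsto-w$. Let $\cN(\eta)$ be the number of inequivalent local minima with $R_N\le\min R_N+\eta$. A \emph{valley} is a connected component of $\{R_N\le\min R_N+N^{-C}\}$. We write $d_{\rm BL}$ for the bounded Lipschitz distance.

\begin{theorem}\label{thm:count}
Assume {\sf A1} and {\sf A2}. Let $\eta=\eta_N$ be any sequence in $[N^C4^{-N/d},N^{-C}]$. With high probability, each valley contains exactly one local minimum, this minimum has a positive definite Hessian, and
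\begin{equation}
N^{-C}\,2^N\eta^{d/2}\le\cN(\eta)\le N^C\,2^N\eta^{d/2}.
\end{equation}
For each $\delta>0$, the fraction of these $\cN(\eta)$ minima with $d_{\rm BL}(\mu_w,m\tau)>\delta$ tends to zero in probability.
\end{theorem}

Evenness gives the explicit constant $2^N$. The exponential multiplicity does not need it.

\begin{proposition}\label{prop:odd}
Let $m$ be as in {\sf A2}, let $m_1$ be a continuous odd function, and take $m+m_1$ as the teacher density. For $\vartheta<1$ there is $c(\vartheta)>0$ such that, for each $\delta>0$, the following holds on the event $\{|m_1|\le\vartheta m\}$, outside a set of vanishing probability. Up to permutations, $R_N$ has at least $e^{c(\vartheta)N}$ strict local minima with $R_N\le\min R_N+N^{-C}$ and $d_{\rm BL}(\mu_w,(m+m_1)\tau)\le\delta$.
\end{proposition}

\subsection{The lowest minima}

List the inequivalent local minima $w^{(1)},w^{(2)},\dots$ by increasing risk, and set $\Delta_j=R_N(w^{(j)})-\cE_*$. Let $T_1<T_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$.

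\begin{theorem}\label{thm:rem}
Assume {\sf A1} and {\sf A2}, and fix $M$. Then
\begin{equation}
\big((\Delta_j/\Delta_1)^{d/2}\big)_{j\le M}\ \Rightarrow\ (T_j/T_1)_{j\le M}.
\end{equation}
With high probability, $N^{-C}4^{-N/d}\le\Delta_1\le N^C4^{-N/d}$, and there are $s^{(1)},\dots,s^{(M)}\in\{\pm1\}^N$ such that, after relabeling the neurons,
\[
\max_i|w_i^{(j)}-s_i^{(j)}w_i^*|\le N^C2^{-N/d},\qquad \frac1N|\ip{s^{(j)}}{s^{(l)}}|\le N^{-1/4}\quad(j\ne l).
\]
\end{theorem}

The limit law does not depend on $m_0$, $\varepsilon$ or $\alpha$. Since $T_2>T_1$, with high probability exactly one of the minima counted in Theorem \ref{thm:count} is global. The runner-up has about half of its neurons reversed.

\subsection{Consequences for SGD}

\begin{itemize}
\item[{\sf A3.}] The learner sees $k=k_N$ independent samples $(x,f_*(x)+\text{noise})$. The noise is Gaussian with a fixed positive variance and is independent of everything else.
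\end{itemize}

\begin{theorem}\label{thm:sgd}
Assume {\sf A1}--{\sf A3}, and let $\hat w\in(\R^d)^N$ be any randomized function of the samples. With high probability:
\begin{itemize}
\item[$(a)$] at most $N/2+C\sqrt{N\log(kN)}$ neurons of a global minimizer lie within distance $N^{-C}$ of a neuron of $\hat w$;
\item[$(b)$] if $k\le N^{-C}4^{N/d}$, then $\hat w$ does not lie in the valley of a global minimizer.
\end{itemize}
\end{theorem}

This covers $k$ steps of one-pass SGD or noisy SGD, with any step sizes and any initialization independent of the teacher. The valley of the global minimizer has polynomial width, so reaching it does not require exponentially accurate weights. The obstruction is that \emph{which} valley is lowest depends on exponentially small details of the target.

\section{Discussion and future directions}

In this model, the questions of \cite{MMN} have the following answers. Local minima are not absent, and widening the network multiplies them. SGD does not reach the global minimum in subexponential time. Missing it need not harm prediction, since exponentially many minima have nearly the same risk and the same mean field limit.

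The results have several limits. The dimension is fixed, and the sharp count concerns a window of polynomially small height above the optimum. The perturbation of the teacher cannot be too smooth: the bound $\alpha<(d-1)/2$ is used in Lemma \ref{lem:resonance}, and only there. Finally, the glass described here is carried by the orientations of the neurons, and it relies on the odd part of the activation being linear. We mention two open questions. $(i)$ Do the positions alone produce exponentially many local minima of $\cE$ when $d\ge3$? $(ii)$ What is the complexity at higher levels of the risk?

\newpage
\section*{\hfil Supplementary information \hfil}

\section{Notations}

Set $n=d-1$ and $h=N^{-1/n}$. We write $s\circ w=(s_iw_i)_{i\le N}$ and $u_i=w_i^*/|w_i^*|$. The \emph{orbit} of $w^*$ is the set of its images under permutations and flips. The norm $\|\cdot\|$ of a function of $x$ is its Gaussian $L^2$ norm. For even $\phi=\sum_j\hat\phi_jY_j$ we set $\|\phi\|_{H^p}^2=\sum_j(1+\ell_j)^{2p}\hat\phi_j^2$.

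The event $\{\min m>0\}$ is the increasing union of the events $\Omega_K=\{1/K\le m\le K\}$. We may therefore fix $K$, use the unconditioned Gaussian law, and bound probabilities of failure on $\Omega_K$. Multiplicative constants $c,C$ may depend on $K,d,\alpha,\varepsilon$. Exponents in $N^{\pm C}$ depend only on $d$ and $\alpha$, unless stated otherwise. Constants may change from line to line, and $N$ is large. We use five elementary facts.

\paragraph{Spectrum.} Let $U(u,v)=\frac14\E|\ip ux||\ip vx|$. By the Funk--Hecke formula (see \cite{Bach}), the eigenvalue of this kernel in even degree $\ell$ is
\[
\lambda_\ell=c_d\,\Gamma\big(\tfrac{\ell-1}2\big)^2\big/\,\Gamma\big(\tfrac{\ell+d+1}2\big)^2\asymp(1+\ell)^{-n-3}.
\]
Since $\cE(w)=\sum_j\lambda_{\ell_j}\ip{\mu_w-m\tau}{Y_j}^2$, every smooth even $\phi$ satisfies
\begin{equation}\label{eq:test}
|\ip{\mu_w-m\tau}\phi|\le C\cE(w)^{1/2}\|\phi\|_{H^{(n+3)/2}}.
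\end{equation}
Taking $\phi=1$ shows that ground states exist. It also shows that, on $\Omega_K$, all $w$ with $\cE(w)\le c$ are interior to the compact set $\cW=\{N^{-1}\sum_i|w_i|\le K+1\}$.

\paragraph{Regularity.} If $\theta$ is the angle between $u$ and $v$, then $2\pi U(u,v)=\sin\theta+(\frac\pi2-\theta)\cos\theta$. The only singularities are cubic, at $u=\pm v$, so $U$ has a Lipschitz Hessian. Hence, in any region $N^{-C}\le|w_i|\le N^C$, the gradient and Hessian of $\cE$, and the local Lipschitz constant of the Hessian, are polynomially bounded in $N$. The same holds for $w\mapsto\ip{\mu_w}{Uf}$, with an extra factor $\|f\|_\infty$, for every bounded $f$.

\paragraph{Bumps.} An \emph{$r$-bump} is a smooth even function supported in two antipodal caps of radius $O(r)$, whose derivatives of order $j$ are $O(r^{-j})$. If the $r$-bumps $\phi_a$ have bounded overlap, then
\begin{equation}\label{eq:bumpnorm}
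\Big\|\sum_ab_a\phi_a\Big\|_{H^p}^2\le C_p\,r^{n-2p}\sum_ab_a^2 .
\end{equation}
This is clear for even integers $p$, and follows for all $p\ge0$ by H\"older's inequality. With \eqref{eq:test} it gives
\begin{equation}\label{eq:bumps}
\sum_a\ip{\mu_w-m\tau}{\phi_a}^2\le Cr^{-3}\cE(w).
\end{equation}

\paragraph{Local cancellation.} Let $\nu$ be a signed measure on a cap of center $z$ and radius $r$, with $\int u\,\nu(du)=0$. The function $\int|\ip ux|\,\nu(du)$ vanishes when $|\ip zx|>r|x|$. Otherwise it is bounded by $2r|x|\,\|\nu\|_{\rm TV}$. Thus
\begin{equation}\label{eq:slab}
\Big\|\int|\ip u\cdot|\,\nu(du)\Big\|^2\le Cr^3\|\nu\|_{\rm TV}^2 .
\end{equation}

\paragraph{Linearity in the teacher.} Up to a term independent of $w$, the risk $\cE(w)$ is a deterministic function minus
\begin{equation}\label{eq:linear}
\sum_jg_j\Phi_j(w),\qquad\Phi_j(w)=c_j\ip{\mu_w}{Y_j},\qquad c_j\asymp(1+\ell_j)^{-p_0},\quad p_0=\alpha+3+\tfrac{3n}2 .
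\end{equation}
Since $\|Y_j\|_\infty\le C(1+\ell_j)^{(n-1)/2}$, we have $\sum_j\sup_{\cW}|\Phi_j|\le C$. For smooth even $\phi$,
\begin{equation}\label{eq:CM}
\ip{\mu_w}\phi=\sum_jv_j\Phi_j(w),\qquad v_j=\hat\phi_j/c_j,\qquad\|v\|_{\ell^2}\le C\|\phi\|_{H^{p_0}} .
\end{equation}

\section{General results: Statics}

\subsection{A priori bounds on the ground state}

\begin{lemma}\label{lem:apriori}
On $\Omega_K$ we have $ch^{n+3}\le\cE_*\le Ch^{n+3}$. Every ground state satisfies
\[
\sum_i|w_i^*|^2\le CN,\qquad N^{-C}\le|w_i^*|\le CN^{n/(2n+3)},
\]
and the angles between the lines $\R w_i^*$ are at least $N^{-C}$.
\end{lemma}

\begin{proof}
For the upper bound we follow \cite{BL}. Move the teacher's mass to a hemisphere by flips. Divide the hemisphere into at most $N/(d+1)$ cells of diameter at most $Ch$. At an arbitrarily small cost, we may assume that the teacher is finitely supported in each cell. The non-negative measures on this support with the same mass and first moment form a polytope, whose vertices have at most $d+1$ atoms. In each cell, independently, choose a random vertex whose mean is the teacher. The errors are independent and centered, and by \eqref{eq:slab} each has squared norm at most $Ch^{2n+3}$. Hence $\cE_*\le CNh^{2n+3}=Ch^{n+3}$.

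For the lower bound, take $2N$ non-negative $h$-bumps with disjoint supports and integrals of order $h^n$. At least $N$ of them vanish on all neurons. Then \eqref{eq:bumps} gives $Nh^{2n}\le Ch^{-3}\cE_*$.

Next cover the sphere with caps of radius $h$ and bounded overlap, and apply \eqref{eq:bumps} to bumps that dominate their indicators. This gives $N^{-2}\sum_i|w_i^*|^2\le C(h^n+h^{-3}\cE_*)\le C/N$. A single $r$-bump gives $|w_i^*|/N\le C(r^n+(\cE_*/r^3)^{1/2})$. The choice $r^{2n+3}=h^{n+3}$ yields the upper bound on $|w_i^*|$.

Finally, let $\psi=f_*-(2N)^{-1}\sum_i|\ip{w_i^*}\cdot|$ be the residual. Optimality under a common rescaling of the neurons gives $\ip\psi{f_*}=\cE_*$. Since $0<m\le K$, some $u$ satisfies $\ip\psi{\frac12|\ip u\cdot|}\ge\cE_*/K$. An extra neuron in direction $u$ would lower $\cE$ by $c\cE_*^2$. If some $|w_i^*|$, or some angle, is at most $\delta\le1$, we can free a neuron by deleting or merging, and this changes the residual by at most $C\delta$ in norm. Minimality forces $C\delta\ge c\cE_*^2$, so $\delta\ge N^{-C}$.
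\end{proof}

\subsection{Rigidity}

\begin{lemma}\label{lem:rigid}
There is $C_1$ such that, with high probability, every $w$ with $\cE(w)-\cE_*\le N^{-C_1}$ satisfies
\[
\dist(w,\text{orbit of }w^*)^2\le N^{C_1}(\cE(w)-\cE_*).
\]
In particular, the ground state is unique up to its orbit, and $H:=\nabla^2\cE(w^*)\succeq N^{-C_1}I$.
\end{lemma}

\begin{proof}
Fix $j$ and all coefficients other than $g_j=t$. By \eqref{eq:linear}, ground states maximize $t\Phi_j(w)-\cE_0(w)$ for some function $\cE_0$ that does not depend on $t$. Set $F(t)=\max_{\cW}[t\Phi_j-\cE_0]$. This function is convex and $C$-Lipschitz, so the measure $F''$ has total mass at most $C$.

Let $L=Nj^2$. By the weak-type Hardy--Littlewood maximal inequality, $F''([t-b,t+b])\le Lb$ for all $b>0$, except for $t$ in a set of Lebesgue measure $C/L$. Outside that set, $F'(t)=\Phi_j(w^*)$ and $F(t+b)\le F(t)+bF'(t)+Lb^2/2$ for all real $b$. Write $D=\cE(w)-\cE_*$. Using $w\in\cW$ as a competitor in $F(t+b)$ gives
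\[
b\,[\Phi_j(w)-\Phi_j(w^*)]-Lb^2/2\le D .
\]
Optimizing over $b$, we get $|\Phi_j(w)-\Phi_j(w^*)|\le j\sqrt{2ND}$. The density of $g_j$ is bounded, so this holds for all $j$ outside an event of probability $C/N$. Since $j$ grows polynomially in $\ell_j$, \eqref{eq:CM} gives a fixed $p$ such that
\begin{equation}\label{eq:isolation}
|\ip{\mu_w-\mu_{w^*}}\phi|\le C\sqrt{ND}\,\|\phi\|_{H^p}\qquad\text{for all smooth even }\phi .
\end{equation}

Let $r=N^{-C}$ be a tenth of the angle bound in Lemma \ref{lem:apriori}. Apply \eqref{eq:isolation} to a bump that equals $1$ at $\pm u_i$ and is supported within distance $r$ of these points. If $D\le N^{-C_1}$ with $C_1$ large, each of these $N$ disjoint supports contains the direction of a nonzero neuron of $w$. Each therefore contains exactly one. Permute and flip so that $w_i$ is within angle $r$ of $u_i$.

Now apply \eqref{eq:isolation} to a bump supported within $2r$ of $\pm u_i$ that equals a coordinate function within distance $r$ of $u_i$. The left side is the corresponding coordinate of $(w_i-w_i^*)/N$, in absolute value. Hence $|w_i-w_i^*|\le N^C\sqrt D$.
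\end{proof}

For $s\in\{\pm1\}^N$, define a quadratic form on $\R^d$ by
\begin{equation}
Q_s(S)=\min_{v\in(\R^d)^N}\Big\{\frac12\ip v{Hv}+\frac1{4N^2}\Big|S+\sum_is_iv_i\Big|^2\Big\}.
\end{equation}
The bound $|S|\le|S+\sum_is_iv_i|+\sqrt N|v|$ and the choice $v=0$ give
\begin{equation}\label{eq:Q}
N^{-C}|S|^2\le Q_s(S)\le|S|^2 .
\end{equation}

\begin{lemma}\label{lem:signs}
There are $C_2,C_3$ such that the following holds on the event of Lemma \ref{lem:rigid}. Let $\Ball=\{|w-w^*|\le N^{-C_2}\}$ and $\Delta(s)=\min_{s\circ\Ball}R_N-\cE_*$.
\begin{itemize}
\item[$(a)$] The balls $s\circ\Ball$ and their permutations are disjoint, and their interiors cover $\{R_N\le\cE_*+N^{-C_3}\}$. On each ball, $R_N$ has a positive definite Hessian.
\item[$(b)$] If $\Delta(s)$ or $Q_s(S_s)$ is at most $N^{-C_3}$, then $\Delta(s)=(1+O(1/N))\,Q_s(S_s)$.
\end{itemize}
Thus, up to permutations, the local minima below the level $\cE_*+N^{-C_3}$ correspond bijectively to the $s$ with $\Delta(s)\le N^{-C_3}$. Each component of a sublevel set below that level contains exactly one of them.
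\end{lemma}

\begin{proof}
Choose $C_2$ so large that the $2N$ points $\pm w_i^*$ are $10N^{-C_2}$-separated, and that $(1-1/N)H\preceq\nabla^2\cE\preceq(1+1/N)H$ on $\Ball$. This is possible by Lemmas \ref{lem:apriori} and \ref{lem:rigid} and the regularity of $\cE$. Take $C_3=C_1+2C_2+1$. Part $(a)$ follows from Lemma \ref{lem:rigid}, because the last term in \eqref{eq:split} is non-negative and convex.

Taylor's formula gives $\Delta(s)\ge(1-1/N)Q_s(S_s)$. If $Q_s(S_s)\le2N^{-C_3}$, the optimal $v$ satisfies $|v|^2\le4N^{C_1-C_3}$. Then $w^*+v\in\Ball$, so $\Delta(s)\le(1+1/N)Q_s(S_s)$.
\end{proof}

\subsection{Absence of arithmetic structure}

\begin{lemma}\label{lem:resonance}
Let $\gamma=(1-2\alpha/n)/4>0$. For every fixed $A$, with high probability,
\[
\sum_{i=1}^N\sin^2\ip t{w_i^*}\ge\min(cN|t|^2,N^\gamma)\qquad\text{for all }t\in\R^d\text{ with }|t|\le N^A .
\]
\end{lemma}

\begin{proof}
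We work on $\Omega_K$ and on the event of Lemma \ref{lem:rigid}. Write $e=t/|t|$.

\medskip\noindent{\bf Step 1. Small $t$.} By \eqref{eq:test}, $N^{-1}\sum_i|\ip e{w_i^*}|\ge\ip{\mu_{w^*}}{\ip e\cdot^2}\ge c$. Also $N^{-1}\sum_i|w_i^*|^2\le C$. By the Paley--Zygmund and Markov inequalities, at least $cN$ indices satisfy $c\le|\ip e{w_i^*}|\le C$. This proves the claim for $|t|\le c_0$, for some $c_0>0$.

\medskip\noindent{\bf Step 2. Regular caps.} Fix $t$ with $|t|\ge c_0$. Let $r=Bh$, where $B$ is a large constant. Choose $J\asymp r^{-n}$ disjoint caps of radius $4r$ inside $\{\ip eu\ge1/2\}$. Orient each neuron whose line meets this region so that it points into the region. This does not affect the sum of squared sines.

In each cap, mark the center and the $d$ vertices of a regular simplex at distance $3r$ from the center. Let $\delta=\delta(d)$ be small. Call the cap \emph{regular} if
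\begin{itemize}
\item[$(i)$] some $u_i$ lies within $\delta r$ of each marked point, and
\item[$(ii)$] the cap contains at most $L$ neurons, all with $|w_i^*|\le L$.
\end{itemize}
By \eqref{eq:bumps}, at most $Cr^{-2n-3}\cE_*\le CB^{-n-3}J$ caps violate $(i)$. By Lemma \ref{lem:apriori}, at most $N/L+CN/L^2$ violate $(ii)$. Choosing first $B$ and then the integer $L$ large, we get at least $J/2$ regular caps.

In each cap, divide the radii between $r$ and $2r$ into $L+1$ open annuli of equal width. To each annulus attach an $r$-bump $\phi$ that equals $\ip eu$ on the closed cap enclosed by the annulus and vanishes beyond the annulus, apart from its mirror image. Set $X(w)=N\ip{\mu_w}\phi$. Call an annulus \emph{active} if its cap is regular and it contains no neuron. Every regular cap has an active annulus. For such an annulus, $X(w^*)$ is the sum of $\ip e{w_i^*}$ over the enclosed neurons, and it lies in $[0,L^2]$.

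\medskip\noindent{\bf Step 3. A joint density bound.} Fix $M$ annuli in distinct caps, and let $X=(X_1,\dots,X_M)$ be their observables. We claim that, for every Borel set $\mathcal B\subset\R^M$,
\begin{equation}\label{eq:minami}
\Prob\big(\text{all $M$ annuli are active},\ X(w^*)\in\mathcal B\big)\le(C_Mh^{-\alpha})^M\operatorname{vol}(\mathcal B).
\end{equation}
By \eqref{eq:CM} and \eqref{eq:bumpnorm}, $X_a=\sum_jv^a_j\Phi_j$ with
\[
\|v^a\|_{\ell^2}\le CNh^{n/2-p_0}=CN^2h^{-3-\alpha}.
\]
The $v^a$ are linearly independent. Write $g=g^\perp+\sum_ab_av^a$, with $b\in\R^M$ independent of $g^\perp$. The covariance of $b$ is the inverse of the Gram matrix of the $v^a$. By Hadamard's inequality, its density is at most $(CN^2h^{-3-\alpha})^M$. Given $g^\perp$, the ground state attains the maximum in a convex function of the form
\[
F(b)=\max_{w\in\cW}\big[\ip b{X(w)}-\cE_0(w)\big].
\]

Suppose that the event in \eqref{eq:minami} occurs at $b$. In cap $a$, let $u_{i_0}$ be a neuron near the center and let $u_{i_1},\dots,u_{i_d}$ be neurons near the vertices. If $\delta$ is small, then $u_{i_0}=\sum_{l=1}^d\pi_lu_{i_l}$ with $\pi_l\ge0$ and $\sum_l\pi_l\le2$. For small $z\in\R^M$, keep all directions fixed, increase $|w_{i_0}^*|$ by $z_a/\ip e{u_{i_0}}$, and decrease each $|w_{i_l}^*|$ by $\pi_l$ times this amount.

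The vertex neurons lie outside the supports of the bumps, so this move changes $X$ by exactly $z$. The risk $\cE$ is quadratic in the lengths of the neurons, and its gradient vanishes at $w^*$. By \eqref{eq:slab}, it therefore increases by at most $\chi|z|^2$, where $\chi=C_MN^{-2}h^3$. Taking $z=\beta/(2\chi)$ gives, for all sufficiently small $\beta$,
\[
F(b+\beta)\ge F(b)+\ip\beta{X(w^*)}+\frac{|\beta|^2}{4\chi}.
\]

By Alexandrov's theorem, $F$ is twice differentiable almost everywhere. Let $\mathcal S$ be the set of such points $b$ at which the event occurs. On $\mathcal S$ we have $\nabla F=X(w^*)\in\mathcal B$ and $\nabla^2F\succeq I/(2\chi)$. For a convex function, $\det\nabla^2F$ is the density of the absolutely continuous part of the Monge--Amp\`ere measure $\mathcal S\mapsto\operatorname{vol}(\partial F(\mathcal S))$; see \cite[Section 4]{McC}. Hence $\operatorname{vol}(\mathcal S)\le(2\chi)^M\operatorname{vol}(\mathcal B)$. Multiplying by the bound on the density of $b$ proves \eqref{eq:minami}.

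\medskip\noindent{\bf Step 4. Union bound.} Let $\omega=h^\alpha N^{-\gamma}$. Call a cap \emph{resonant} if it has an active annulus with $\dist(|t|X(w^*),\pi\mathbb Z)\le2L\omega$. Since $|t|\ge c_0$, the corresponding values of $X$ in $[0,L^2]$ have measure at most $C\omega$. By \eqref{eq:minami}, any $M$ given caps are all resonant with probability at most $C_MN^{-\gamma M}$. By Markov's inequality for the number of resonant $M$-tuples, the probability that $J/4$ or more caps are resonant is at most $C_MN^{-\gamma M}$.

Otherwise, at least $J/4$ regular caps are not resonant. Each of them contains a neuron with $\dist(\ip t{w_i^*},\pi\mathbb Z)>2\omega$. Therefore
\[
\sum_i\sin^2\ip t{w_i^*}\ge cN\omega^2=cN^{2\gamma}\ge2N^\gamma .
\]
The left side is $CN$-Lipschitz in $t$. Take a union bound over an $N^{-2}$-net of $\{c_0\le|t|\le N^A\}$, with $M$ so large that $\gamma M>d(A+2)$.
\end{proof}

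\begin{lemma}\label{lem:partition}
Fix $A\ge1$ and $\vartheta<1$. With high probability, the following holds for all $\theta\in[-\vartheta,\vartheta]^N$. If $s_1,\dots,s_N$ are independent signs with means $\theta_i$, then
\[
\Prob_s\Big(\Big|\sum_i(s_i-\theta_i)w_i^*\Big|\le N^{-A}\Big)\ge N^{-d(A+1)} .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the sum, $\varphi$ its characteristic function, and $\delta=N^{-A}$. Take a smooth nonzero $f:\R^d\to[0,1]$ supported in the unit ball. The probability is at least
\[
\E_sf(Z/\delta)=(2\pi)^{-d}\delta^d\int\hat f(\delta t)\varphi(t)\,dt .
\]
For $|t|\le N^{-1/2}\log N$, Lemma \ref{lem:apriori} gives $\sum_i|\ip t{w_i^*}|^3=o(1)$, because $n/(2n+3)<1/2$. Hence $\varphi(t)=(1+o(1))\exp(-\frac12\operatorname{Var}\ip tZ)$. The variance is at most $CN|t|^2$, so this region contributes at least $cN^{-d/2}$ to the integral.

For $N^{-1/2}\log N\le|t|\le N^{A+1}$, Lemma \ref{lem:resonance} gives
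\[
|\varphi(t)|^2=\prod_i\big(1-(1-\theta_i^2)\sin^2\ip t{w_i^*}\big)\le e^{-c\log^2N}.
\]
For $|t|>N^{A+1}$ we use the rapid decay of $\hat f$. Both regions contribute less than any negative power of $N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:odd}}

Let $\bar v=\int u\,m_1(u)\tau(du)$. The odd part of the teacher only replaces $\sum_iw_i$ by $\sum_iw_i-N\bar v$ in \eqref{eq:split}. So Lemma \ref{lem:signs} holds with $S_s-N\bar v$ in place of $S_s$.

Set $\theta_i=m_1(u_i)/m(u_i)+\ip b{u_i}$, with $b\in\R^d$. Then
\[
\frac1N\sum_i\theta_iw_i^*=\ip{\mu_{w^*}}{u\,m_1/m}+\ip{\mu_{w^*}}{uu^{\mathsf T}}\,b .
\]
Both integrands are even and continuous. By \eqref{eq:test} and uniform approximation, the first term tends to $\bar v$, and the matrix tends to a positive definite limit. We can therefore choose $b=o(1)$ with $\sum_i\theta_iw_i^*=N\bar v$. Then $|\theta_i|\le\vartheta':=(1+\vartheta)/2$.

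By Lemma \ref{lem:partition}, the set of $s$ with $|S_s-N\bar v|\le N^{-A}$ has $\Prob_s$-measure at least $N^{-d(A+1)}$. For $A$ large, each such $s$ gives a strict local minimum with risk at most $\cE_*+N^{-C}\le\min R_N+N^{-C}$.

For a fixed Lipschitz $\phi$, the variable $\ip{\mu_{s\circ w^*}}\phi$ has mean $\int\phi\,(m+m_1)\,d\tau+o(1)$. Since $\sum_i|w_i^*|^2\le CN$, Hoeffding's inequality makes fixed deviations exponentially unlikely. Finitely many $\phi$ determine $d_{\rm BL}$ up to any fixed error. So we may discard the $s$ that violate the last condition of the proposition, and keep half of the measure. Each remaining $s$ has measure at most $((1+\vartheta')/2)^N$, which gives the count. \qed

\subsection{The ground state is Gaussian on fine scales}

For $\kappa=\kappa_N\to0$, write $G=G^0+\kappa G^1$, where $G^0/\sqrt{1-\kappa^2}$ and $G^1$ are independent copies of $G$. A superscript $0$ refers to the teacher $m^0=m_0+G^0$. Its ground state, with a fixed labeling and orientation, is denoted $w^0$. Lemmas \ref{lem:apriori} and \ref{lem:rigid} apply to $m^0$, uniformly in $\kappa$. The constant mode of $G$ has a density, so $\min m$ has no atom at zero. Hence $\{\min m>0\}$ and $\{\min m^0>0\}$ differ by an event of vanishing probability, and we may condition on either one.

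\begin{lemma}\label{lem:gauss}
There are $C_4,C_5$ such that the following holds for $0<\kappa\le N^{-C_4}$ and $\zeta=\kappa N^{-C_5}$. On an enlarged probability space there are $\bar w$ and a standard Gaussian vector $\xi\in(\R^d)^N$, with $\xi$ independent of $(G^0,\bar w)$. With high probability, for a suitable labeling and orientation of $w^*$,
\[
w^*=\bar w+\zeta\xi,\qquad|w^*-w^0|+\|H-H^0\|_{\rm op}\le N^C\kappa .
\]
\end{lemma}

\begin{proof}
Condition on a $G^0$ for which Lemmas \ref{lem:apriori} and \ref{lem:rigid} hold. Up to a constant, $\cE=\cE^0+\kappa P$, where $P(w)=-2\ip{\mu_w}{UG^1}$. The vector $\nabla P(w^0)$ is a centered Gaussian. We claim that its covariance $\Xi$ satisfies
\begin{equation}\label{eq:cov}
N^{-C}I\preceq\Xi\preceq N^CI .
\end{equation}
The upper bound follows from regularity. For the lower bound, take a unit vector $e=(e_i)\in(\R^d)^N$. By Lemma \ref{lem:apriori}, there is an even $\phi$ with $\|\phi\|_{H^{p_0}}\le N^C$ that equals $\ip{e_i}u$ near $w_i^0/|w_i^0|$, for each $i$. The derivative of $\ip{\mu_w}\phi$ at $w^0$ in direction $e$ is $1/N$. By \eqref{eq:CM} and the Cauchy--Schwarz inequality, $\ip e{\Xi e}=\sum_j\ip e{\nabla\Phi_j(w^0)}^2\ge N^{-C}$.

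Let $z=\Xi^{-1/2}\nabla P(w^0)$, a standard Gaussian vector in $\R^{Nd}$. Write $G^1=G^\perp+\sum_az_af_a$, where $f_a=\E[z_aG^1]$. Then $G^\perp$ is independent of $z$ and does not contribute to $\nabla P(w^0)$. Bessel's inequality gives $\sum_af_a(u)^2\le C$. With high probability, $\|G^\perp\|_\infty\le N$ and $|z|\le N$. Fix such a $G^\perp$, and let $z$ vary in this ball.

We have $|\sqrt{\cE}-\sqrt{\cE^0}|\le C\kappa N$ everywhere. By Lemma \ref{lem:rigid}, the ground state $w(z)$ of $\cE$, suitably labeled, lies within $N^C\sqrt\kappa$ of $w^0$. If $C_4$ is large, then $\nabla^2\cE\succeq\frac12N^{-C_1}I$ on that neighborhood. Since $|\nabla\cE(w^0)|\le N^C\kappa$, we get $|w(z)-w^0|\le N^C\kappa$ and $\|H-H^0\|_{\rm op}\le N^C\kappa$. Also $w(0)=w^0$.

The implicit function theorem, applied to $\nabla\cE(w(z))=0$, gives
\[
Dw(z)=-\kappa H^{-1}\big(\Xi^{1/2}+O(N^C\kappa)\big).
\]
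Set $\Theta(z)=-\kappa^{-1}\Xi^{-1/2}H^0(w(z)-w^0)$. For $C_4$ large, $\Theta(0)=0$ and $\|D\Theta-I\|_{\rm op}\le N^{-3}$ on the ball. So $\Theta$ is injective there, its Jacobian determinant is $1+o(1)$, and $|\Theta(z)|^2-|z|^2=o(1)$. By the change of variables formula, the law of $\Theta(z)$ is within $o(1)$ of the standard Gaussian in total variation.

Given $G^0$, the law of $w^*$ is thus within $o(1)$ of a Gaussian with mean $w^0$ and covariance $\kappa^2(H^0)^{-1}\Xi(H^0)^{-1}$. By \eqref{eq:cov} and regularity, this covariance dominates $\zeta^2I$ for $C_5$ large. Write the Gaussian as $\bar w+\zeta\xi$ and use a maximal coupling.
\end{proof}

\subsection{Proof of Theorems \ref{thm:count} and \ref{thm:rem}}

Apply Lemma \ref{lem:gauss} with $\kappa=N^{-C_4}$, and let $\cF$ be the $\sigma$-algebra generated by $(G^0,\bar w)$. Increasing $C_4$ if needed, we have $Q_s=(1+O(1/N))Q_s^0$ for all $s$. By Lemma \ref{lem:signs}, it suffices to study the numbers $Q_s^0(S_s)$, with $w^*$ replaced by $\bar w+\zeta\xi$. We remove the global flip by imposing $s_1=1$. Write
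\[
\frac{S_s}{\zeta\sqrt N}=a_s+Z_s,\qquad a_s=\frac1{\zeta\sqrt N}\sum_is_i\bar w_i,\qquad Z_s=\frac1{\sqrt N}\sum_is_i\xi_i .
\]
Given $\cF$, the $Z_s$ are standard Gaussian vectors in $\R^d$ with cross-covariance $N^{-1}\ip s{s'}I_d$.

\medskip\noindent{\bf Step 1. First moment.} The event $\{Q_s^0(S_s)\le\eta\}$ says that $a_s+Z_s$ lies in a centered ellipsoid. By \eqref{eq:Q}, its volume is $\eta^{d/2}V_s$ with $N^{-C}\le V_s\le N^C$. Its diameter is at most $1/N$ once $\eta\le N^{-C}$. Define
\[
\cA=\{s:|a_s|\le\log N\},\qquad p_s=(2\pi)^{-d/2}V_se^{-|a_s|^2/2},\qquad\Lambda=\sum_{s\in\cA}p_s .
\]
For $s\in\cA$, the event has conditional probability $(1+o(1))\eta^{d/2}p_s$. For $s\notin\cA$, its conditional probability is at most $\eta^{d/2}e^{-\frac14\log^2N}$. We claim that, with high probability,
\begin{equation}\label{eq:Lambda}
N^{-C}2^N\le\Lambda\le N^C2^N .
\end{equation}
The upper bound is clear. For the lower bound, let $W$ be the number of $s$ with $|S_s|\le\zeta$. Lemma \ref{lem:partition}, with $\theta=0$ and $A=C_4+C_5$, gives $W\ge N^{-C}2^N$ with high probability. Markov's inequality gives, also with high probability,
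\[
W\le N\,\E[W\mid\cF]\le N^C\Lambda+N2^Ne^{-\frac14\log^2N}.
\]
This proves \eqref{eq:Lambda}. From now on we condition on $\cF$ and assume \eqref{eq:Lambda}. The patterns outside $\cA$ contribute $o(\eta^{d/2}\Lambda)$ to the expected count, so we ignore them.

\medskip\noindent{\bf Step 2. Higher moments.} Fix $M$. In this step, exponents may depend on $M$. Let $\mathcal X$ be the number of $s\in\cA$ with $Q_s^0(S_s)\le\eta$, and let $\lambda=\eta^{d/2}\Lambda$. The $M$-th factorial moment of $\mathcal X$ is a sum over tuples of distinct patterns, which we divide into three classes.

In the first class, all overlaps satisfy $|\ip s{s'}|\le N^{3/4}$. The joint covariance is $I+O(N^{-1/4})$, and the density is evaluated at points of norm $O(\log N)$. So the joint probability is $(1+o(1))\prod_s\eta^{d/2}p_s$. By Hoeffding's inequality, only a fraction $O(e^{-\sqrt N/2})$ of all tuples violate the overlap condition. By \eqref{eq:Lambda}, the first class contributes $(1+o(1))\lambda^M$.

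The second class consists of the other linearly independent tuples. Their Gram determinant is a positive integer, so their joint density is at most $N^{Md/2}$. They contribute at most $N^Ce^{-\sqrt N/2}\lambda^M$.

In the third class the rank is $j<M$. Choose a basis $s^1,\dots,s^j$ from the tuple. Its span contains at most $2^j$ sign vectors, so it extends to boundedly many tuples. Suppose that every $\epsilon\in\{\pm1\}^j$ occurs as a column $(s_i^1,\dots,s_i^j)$. A sign vector $\sum_lb_ls^l$ then satisfies $(\sum_lb_l\epsilon_l)^2=1$ for all $\epsilon$, which forces it to be some $\pm s^l$. This is impossible for the other members of the tuple. So some column is missing, which happens for a fraction $O(e^{-cN})$ of the bases. Using the density bound for the basis, these tuples contribute at most $N^Ce^{-cN}\lambda^j$. For $\lambda$ bounded below, we conclude that
\begin{equation}\label{eq:moments}
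\E[\mathcal X(\mathcal X-1)\cdots(\mathcal X-M+1)\mid\cF]=(1+o(1))\lambda^M .
\end{equation}

\medskip\noindent{\bf Step 3. Proof of Theorem \ref{thm:rem}.} Let $\mathcal I\subset(0,\infty)$ be a finite union of bounded intervals. Steps 1 and 2 apply without change to the events $\{\Lambda Q_s^0(S_s)^{d/2}\in\mathcal I\}$. The ellipsoids become unions of shells, and $\lambda$ becomes the length of $\mathcal I$. By \eqref{eq:moments}, the number of these events that occur converges to a Poisson variable with that mean. By Kallenberg's criterion, the points $\Lambda Q_s^0(S_s)^{d/2}$ converge to a Poisson process of rate one.

Lemma \ref{lem:signs} now gives $(\Lambda\Delta_j^{d/2})_{j\le M}\Rightarrow(T_j)_{j\le M}$. Taking ratios gives the limit law, and \eqref{eq:Lambda} gives the size of $\Delta_1$. By the bound on the second class in Step 2, with high probability no two of these patterns have overlap above $N^{3/4}$. The bound on $|w_i^{(j)}-s_i^{(j)}w_i^*|$ follows from Lemma \ref{lem:rigid}, since $\cE(w^{(j)})-\cE_*\le\Delta_j$.

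\medskip\noindent{\bf Step 4. Proof of Theorem \ref{thm:count}.} Take the constant in the theorem large. The statement on valleys follows from Lemma \ref{lem:signs} and the bound on $\Delta_1$. In the stated range of $\eta$ we have $\lambda\to\infty$. By \eqref{eq:moments} with $M=1,2$ and Chebyshev's inequality, $\mathcal X/\lambda\to1$ in probability. Since $0\le\Delta_1\le\eta$ with high probability, $\cN(\eta)$ lies between the numbers of patterns at levels $\eta/2$ and $3\eta$. Together with \eqref{eq:Lambda}, this gives the count.

Finally, call $s$ atypical if $d_{\rm BL}(\mu_{s\circ w^0},m^0\tau)>\delta/2$. This set of patterns is $\cF$-measurable. By the Hoeffding argument in the proof of Proposition \ref{prop:odd}, with $\theta=0$, it has at most $2^Ne^{-cN}$ elements. By Step 1, the expected number of atypical patterns at level $3\eta$ is at most $N^Ce^{-cN}\lambda$. All other patterns give minima with $d_{\rm BL}(\mu_w,m\tau)\le\delta/2+o(1)$. \qed

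\section{General results: Dynamics}

\subsection{Proof of Theorem \ref{thm:sgd}}

Apply Lemma \ref{lem:gauss} with $\kappa=N^{-C_4}k^{-1/2}$. Given $G^0$ and $G^1$, the Kullback--Leibler divergence between the laws of the $k$ samples under $m$ and under $m^0$ is at most $Ck\kappa^2\|G^1\|_\infty^2$. This tends to zero in probability. By Pinsker's inequality, we can couple $\hat w$ so that, with high probability, it equals the output $\hat w^0$ of the same algorithm on data generated by $m^0$. We generate $\hat w^0$ from $G^0$ and fresh randomness. Then $\xi$ is independent of $(G^0,\bar w,\hat w^0)$.

By Theorem \ref{thm:rem}, Lemma \ref{lem:signs} and \eqref{eq:Q}, with high probability the pattern of every global minimizer satisfies $|S_s|\le N^C2^{-N/d}$. Given $(G^0,\bar w,\hat w^0)$, the vector $\sum_is_i(\bar w_i+\zeta\xi_i)$ has density at most $\zeta^{-d}\le N^Ck^{d/2}$, for each $s$. Let $\mathcal T$ be a set of patterns determined by $(G^0,\hat w^0)$, with at most $D$ elements. A union bound gives
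\begin{equation}\label{eq:guess}
\Prob(\text{the pattern of some global minimizer lies in }\mathcal T)\le N^Ck^{d/2}\,2^{-N}D+o(1).
\end{equation}

Let $\varrho=N^{-C_2}$, and take $C_4$ so large that $|w^*-w^0|\le\varrho/2$. The $2N$ balls of radius $3\varrho$ around the points $\pm w_i^0$ are disjoint. At most $N$ of them contain a neuron of $\hat w^0$, and we call those balls occupied. Let $I(s)$ be the number of $i$ for which the ball around $s_iw_i^0$ is occupied.

For uniform $s$, the variable $I(s)$ is a sum of independent indicators with total mean at most $N/2$. By Hoeffding's inequality, $\mathcal T=\{s:I(s)>N/2+b\}$ has at most $2^Ne^{-2b^2/N}$ elements. For $b=C\sqrt{N\log(kN)}$ with $C$ large, the right side of \eqref{eq:guess} tends to zero. If a global minimizer has pattern $s$, then $I(s)$ bounds the number of its neurons that lie within $\varrho$ of a neuron of $\hat w^0$. This proves $(a)$.

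If $\hat w^0$ lies in the valley of a minimum with pattern $s$, then it lies in a permutation of $s\circ\Ball$, and so $I(s)=N$. At most one pattern has this property. Taking $D=1$ in \eqref{eq:guess} gives a probability of at most $N^Ck^{d/2}2^{-N}+o(1)$. This tends to zero when $k\le N^{-C'}4^{N/d}$ with $C'$ large, which proves $(b)$. \qed

\renewcommand{\refname}{Additional reference}
\end{document}
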